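# Minimal control node sets of grid and cylinder networks based on averaging of conjugates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their study of the linearized Turing's model, Li, Zhang, Liu, Zou and Hu determined how many independently controlled nodes are needed to make Laplacian dynamics controllable on an unweighted grid graph or cylinder grid graph. Their proof uses Włodarski's classification of vanishing sums of four cosines, an inspection of the resulting multiple eigenvalues, and determinant computations. We prove the same results, including the explicit formulas and the control node sets for all sizes, without these three steps. Polynomial interpolation shows that the minimal number of nodes equals the largest eigenvalue multiplicity. This multiplicity is then found by averaging over conjugates in a cyclotomic field. The only number theory assumed is textbook material on cyclotomic fields and algebraic integers.

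**Key words:** controllability; grid graph; eigenvalue multiplicity; cyclotomic field; Turing's model.

## 1 Introduction

Turing (1952) showed that two substances which react and diffuse can produce a spatial pattern from a nearly uniform state. Li et al. (2023) asked whether a prescribed pattern can be produced by acting on the substances at a few places. After linearization and discretization, and under conditions on the parameters, they reduced this question to controllability of a first order system governed by a graph Laplacian.

Controllability of Laplacian systems goes back to Tanner (2004), and Rahmani et al. (2009) related it to the symmetries of the graph. Parlangeli and Notarstefano (2012) treated paths and cycles, Notarstefano and Parlangeli (2013) treated grids, and Chapman et al. (2014) treated Cartesian products. For general linear systems, finding a smallest set of control nodes is NP-hard (Olshevsky, 2014). For a Laplacian, the largest eigenvalue multiplicity is a lower bound on its size. Nabi-Abdolyousefi and Mesbahi (2013) studied when this bound is attained on circulant networks.

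The main theorem of Li et al. (2023) says that the bound is attained on every $m\times n$ grid, and gives its value in terms of $m$ and $n$. The proof starts from the list in Włodarski (1969) of all vanishing sums of four cosines of rational multiples of $\pi$. The multiple eigenvalues are extracted from this list, and the exceptional ones are handled by evaluating determinants of order up to five. These verifications are largely left to the reader, as is the parallel argument for cylinders.

Later work on such multiplicities uses the same list. Xie et al. (2024) apply it to two-dimensional discrete tori. Xue (2026) rederives it from the classification of short vanishing sums of roots of unity by Poonen and Rubinstein (1998). Xue then shows that a nonzero number has at most three unordered representations as a sum of two such cosines. That bound would give the grid formula when $\gcd(m,n)\ge7$, but it still rests on the classification.

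Our contribution is a complete proof that needs no such classification. The formulas and the node sets are those of Li et al. (2023). One interpolation argument (Lemma 1) treats all eigenspaces of both graphs without knowing their dimensions. To find the dimensions, we study three representations of an eigenvalue at once, instead of two. Lemma 3 shows that if three distinct numbers $2\cos(\pi r)$, with $r$ rational, have their differences in a cyclotomic field, then each is $0$ or $\pm1$ or comes from a root of unity of that field. What remains is a count of points on an arc, and a check of small cases involving nine numbers.

The tools are classical. Descending through cyclotomic fields one prime at a time is the method of Mann (1965) and Conway and Jones (1976), and Cassels (1969) combined it with averages over conjugates. Lemma 2(a) is a special case of a theorem of Kronecker (1857). Lemma 2(b) is contained in the results of Conway and Jones (1976) and Berger (2018), and we prove it with an auxiliary polynomial in the manner of Fekete (1923). None of these results is assumed.

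Section 2 fixes the notation and states the problem. Section 3 gives a short proof of the reduction from Turing's model. Section 4, which is independent of Section 3, proves the theorems on grids and cylinders.

## 2 Preliminaries and problem formulation

### 2.1 Preliminaries

Graphs are undirected and unweighted. We write $\mathcal P_n$ for the path with $n\ge1$ nodes and $\mathcal D_m$ for the cycle with $m\ge3$ nodes, both numbered consecutively. The grid graph is the Cartesian product $\mathcal P_m\Box\mathcal P_n$, and the cylinder grid graph is $\mathcal D_m\Box\mathcal P_n$. A product has Laplacian $L_1\otimes I+I\otimes L_2$. Hence the Kronecker products of eigenbases of the factors form an eigenbasis, and the eigenvalues add. The notation $(a\mid m,\ b\mid n)$ means that both divisibilities hold.

Let $\mu_q$ be the group of $q$th roots of unity, and put
$$\Lambda_q=\{z+\bar z: z\in\mu_q\},\qquad X_n=\Lambda_{2n}\setminus\{-2\}.$$
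An element of some $\Lambda_q$ is called a *cosine number*. The negative of a cosine number is a cosine number, and $\Lambda_q=-\Lambda_q$ for even $q$.

Since $z+\bar z$ determines $z$ up to inversion, we can define the *order* of $z+\bar z$ as the order of $z$. A cosine number lies in $\Lambda_q$ exactly when its order divides $q$. In particular, $\Lambda_q\cap\Lambda_{q'}=\Lambda_{\gcd(q,q')}$. With $\gamma=2\cos(\pi/5)=(1+\sqrt5)/2$, we will need the following orders:
$$
\begin{array}{c|ccccccc}
x&2&-2&-1&0&1&\gamma-1,\ -\gamma&\gamma,\ 1-\gamma\\ \hline
\text{order}&1&2&3&4&6&5&10
\end{array}\tag{1}
$$

The Laplacian of $\mathcal P_n$ has the simple eigenvalues $2-y$, where $y\in X_n$. The corresponding eigenvector is $[P_0(y),\dots,P_{n-1}(y)]^T$, where
$$P_0=1,\qquad P_1=y-1,\qquad P_{l+1}=yP_l-P_{l-1}.$$
This is the usual cosine eigenvector, since $P_l(2\cos\theta)=\cos((l+\frac12)\theta)/\cos\frac\theta2$. The Laplacian of $\mathcal D_m$ has the eigenbasis $[1,z,\dots,z^{m-1}]^T$, where $z\in\mu_m$, with eigenvalues $2-(z+\bar z)$.

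Let $K_q=\mathbf Q(\mu_q)$. Its automorphisms are given by $z\mapsto z^k$ on $\mu_q$, for all $k$ coprime to $q$ (Washington, 1997, Chapter 2). A standard consequence, obtained by comparing degrees, is $K_q\cap K_{q'}=K_{\gcd(q,q')}$. "Conjugate" always means algebraic conjugate over $\mathbf Q$. Cosine numbers are algebraic integers whose conjugates all lie in $[-2,2]$. The product of the conjugates of a nonzero algebraic integer is a nonzero integer.

Finally, we use the PBH criterion (Hautus, 1969): a pair $(A,B)$ is controllable if and only if no left eigenvector $w^T$ of $A$ satisfies $w^TB=0$.

### 2.2 Problem formulation

On a graph with Laplacian $L$, the controlled linearized Turing's model is
$$
\begin{cases}
\dot z_1=-\nu_1Lz_1+az_1+bz_2+Bu_1,\\
\dot z_2=-\nu_2Lz_2+cz_1+dz_2+Cu_2,
\end{cases}\tag{2}
$$
where the parameters are real and the columns of $B$ and $C$ are standard unit vectors. The associated first order system is
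$$\dot z=Lz+\bar Bu,\qquad \bar B=[B\ \ C].\tag{3}$$
The nodes selected by the columns of $\bar B$ are the *control nodes*, and each has its own input. As $L$ is symmetric, (3) is controllable exactly when no eigenvector of $L$ vanishes at all control nodes. The problem is to find a smallest set of control nodes with this property.

## 3 Controllability of the linearized Turing's model

Put $F=\begin{bmatrix}a&b\\c&d\end{bmatrix}$ and $D=\operatorname{diag}(\nu_1,\nu_2)$. System (2) has state matrix $A=F\otimes I-D\otimes L$ and input matrix $\tilde B=\operatorname{diag}(B,C)$. The following statement contains Propositions 1 and 2 of Li et al. (2023).

**Proposition 1.** *If (2) is controllable, then so is (3). The converse holds under either of the following conditions:*

*(i) $B=C$ and $\nu_1\nu_2\ne0$;*

*(ii) $bc\ne0$, and $F-\lambda D$ and $F-\lambda'D$ have no common eigenvalue whenever $\lambda\ne\lambda'$ are eigenvalues of $L$.*

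**Proof.** Suppose that $v\ne0$, $v^TL=\lambda v^T$ and $v^T\bar B=0$. If $\eta^T$ is a left eigenvector of $F-\lambda D$, then $\eta^T\otimes v^T$ is a left eigenvector of $A$ that annihilates $\tilde B$. This proves the first assertion.

Conversely, let $w^T=[w_1^T,w_2^T]\ne0$ satisfy $w^TA=\xi w^T$, $w_1^TB=0$ and $w_2^TC=0$. We must find a left eigenvector of $L$ that annihilates $\bar B$.

Under (i), the equations
$$\nu_1w_1^TL=(a-\xi)w_1^T+cw_2^T,\qquad \nu_2w_2^TL=bw_1^T+(d-\xi)w_2^T$$
show that the span of $w_1^T$ and $w_2^T$ is invariant under $L$. This span annihilates $\bar B$ and contains an eigenvector.

Under (ii), split the space of row vectors into the subspaces $\mathbf C^2\otimes E_\lambda$, where the $E_\lambda$ are the left eigenspaces of $L$. On such a subspace $A$ acts as $(F-\lambda D)\otimes I$, so $w^T$ lies in just one of them. Since $bc\ne0$, each left eigenspace of $F-\lambda D$ is spanned by a vector $[1,k]$ with $k\ne0$. Thus $w_2=kw_1$, and $w_1^T$ is the required eigenvector. ∎

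## 4 Controllability of $(L,\bar B)$

We first show that the minimal number of control nodes is the largest multiplicity, whatever its value may be.

**Lemma 1.** *Let $\mathcal H$ be a path or a cycle with $q$ nodes, and let $\psi$ be the largest multiplicity of a Laplacian eigenvalue of $\mathcal P_k\Box\mathcal H$. Then $\psi\le q$, and (3) is controllable from the nodes $(1,1),\dots,(1,\psi)$. It is not controllable from any set of fewer than $\psi$ nodes.*

**Proof.** By Subsection 2.1, $\mathcal H$ has an eigenbasis $w_t=[Q_0(t),\dots,Q_{q-1}(t)]^T$, indexed by $q$ distinct numbers $t$, where $Q_l$ is a polynomial of degree exactly $l$. An eigenspace of dimension $r$ of the product has a basis $v_i\otimes w_{t_i}$, $1\le i\le r$, where each $v_i$ is an eigenvector of $\mathcal P_k$ with first entry $1$. The eigenvalues of $\mathcal P_k$ are simple, so $t_i$ determines $v_i$. Hence the $t_i$ are distinct and $r\le q$.

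Suppose that $\sum_i\alpha_i\,v_i\otimes w_{t_i}$ vanishes at $(1,1),\dots,(1,r)$. Then $\sum_i\alpha_iQ(t_i)=0$ for $Q=Q_0,\dots,Q_{r-1}$, and hence for every polynomial $Q$ of degree less than $r$. Taking $Q(t)=\prod_{j\ne i}(t-t_j)$ gives $\alpha_i=0$. Since $r\le\psi$, this proves controllability.

On the other hand, an eigenspace of dimension $\psi$ contains a nonzero vector that vanishes at any $\psi-1$ prescribed nodes. ∎

It remains to compute $\psi$. On both graphs the eigenvalues have the form $4-s$, and their multiplicities are determined by the solutions of
$$x+y=s,\qquad x\in\Lambda_q,\quad y\in\Lambda_{q'},\tag{4}$$
for suitable $q$ and $q'$. We use two observations.

- **Differences.** Two solutions satisfy $x-x'=y'-y\in K_{\gcd(q,q')}$. If $\gcd(q,q')\in\{1,2,3,4,6\}$, the real elements of this field are rational, so the difference is an integer.
- **Conjugation.** An automorphism of $K_{qq'}$ permutes each of $\Lambda_q$ and $\Lambda_{q'}$ and fixes $\pm2$. In counting solutions, we may therefore replace $s$ by any of its conjugates.

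**Lemma 2.**

*(a) An algebraic integer $s\notin\{0,\pm1\}$ whose conjugates are all real has a conjugate of absolute value at least $\sqrt2$.*

*(b) If the sum of two cosine numbers is a positive integer, then either both are integers, or they are $\gamma$ and $1-\gamma$.*

*(c) The only pairs of distinct non-integer cosine numbers with integer difference are $\{\gamma,\gamma-1\}$ and $\{1-\gamma,-\gamma\}$. Three distinct cosine numbers with integer differences are integers.*

**Proof.** (a) Otherwise all conjugates of the nonzero algebraic integer $s^2-1$ would lie in $(-1,1)$, and their product could not be a nonzero integer.

(b) Let $x+y=k\ge1$. All conjugates of $x$ lie in $[k-2,2]\subset[-1,2]$. On $[-1,2]$ we have $|t^2-t-1|\le5/4<\sqrt2$, so (a) gives $x^2-x-1\in\{0,\pm1\}$. Thus $x\in\{-1,0,1,2,\gamma,1-\gamma\}$. In the last two cases $x$ has the negative conjugate $1-\gamma$, which forces $k=1$.

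(c) For $x>x'$, apply (b) to $x$ and $-x'$. The second statement follows because the two pairs are disjoint. ∎

The next lemma replaces the classification of vanishing cosine sums.

**Lemma 3.** *Let $q$ be even. If three distinct cosine numbers $x_1,x_2,x_3$ have their differences in $K_q$, then all three lie in $\Lambda_q\cup\{0,\pm1\}$.*

**Proof.** Let $M$ be the least positive multiple of $q$ such that all three lie in $\Lambda_M\cup\{0,\pm1\}$. Suppose that $M>q$, and write $M=ph$ with $p$ prime and $q\mid h$. Let $T:K_M\to K_M$ be the average of the automorphisms
$$z\mapsto z^{1+jh},\qquad 0\le j<p,\quad p\nmid 1+jh.$$
The map $T$ is additive and fixes every element of $K_h$.

We first compute $Tx$ for $x=z+\bar z$ with $z\in\mu_M\setminus\mu_h$. Since $z^h$ is a primitive $p$th root of unity,
$$\sum_{j=0}^{p-1}z^{1+jh}=0.$$
If $p\mid h$, all $p$ exponents occur in $T$, so $Tx=0$. If $p\nmid h$, then $p$ is odd, and exactly one exponent $k=1+jh$ is omitted, namely the one divisible by $p$. Then $u=z^k$ lies in $\mu_h$, and
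$$Tx=-\frac{u+\bar u}{p-1},\qquad z=u\omega\quad\text{with }\omega\in\mu_p\setminus\{1\}.\tag{5}$$
In both cases all conjugates of $Tx$ lie in $[-1,1]$.

By the minimality of $M$, one of the three numbers, say $x_1$, is not in $\Lambda_h\cup\{0,\pm1\}$. Lemma 2(a) then shows that $x_1\ne Tx_1$. Since $T$ fixes the differences of the $x_i$, the number
$$\delta=x_i-Tx_i$$
is independent of $i$, and it is nonzero. Hence no $x_i$ lies in $K_h$, and the computation above applies to all three. Moreover, the three numbers $Tx_i=x_i-\delta$ are distinct. This excludes $p\mid h$, so (5) holds.

If $p\ge5$, then by (5) all conjugates of $x_i-x_j=Tx_i-Tx_j$ lie in $[-1,1]$. By Lemma 2(a), any two of the $x_i$ are at distance $1$. This is impossible for three real numbers.

If $p=3$, write $u=\cos\theta+\mathbf i\sin\theta$ in (5). Then
$$x=2\cos(\theta\pm2\pi/3)=-\cos\theta\mp\sqrt3\sin\theta,\qquad Tx=-\cos\theta.$$
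Therefore $(Tx_i)^2=1-\delta^2/3$ for each $i$. This leaves at most two values for $Tx_i$, again a contradiction. Hence $M=q$. ∎

Lemma 2(a) will let us assume that $s\in\{0,\pm1\}$ or $|s|\ge\sqrt2$ in (4). In the latter case, the inequalities $|y|\le2$ and $2-\sqrt2<\gamma-1$ give
$$
x>2\cos\frac{3\pi}5\quad\text{if }s\ge\sqrt2,\qquad\quad x<2\cos\frac{2\pi}5\quad\text{if }s\le-\sqrt2.\tag{6}
$$

### 4.1 Controllability of system (3) on grid graphs

Let $\mathbf d=\gcd(m,n)$. On $\mathcal P_m\Box\mathcal P_n$, the multiplicity of $4-s$ is the number of solutions of $x+y=s$ in $X_m\times X_n$. In the following bound we also allow the value $-2$.

**Lemma 4.** *If $\mathbf d\ge4$ and $s\ne0$, then $x+y=s$ has at most $\mathbf d-1$ solutions in $\Lambda_{2m}\times\Lambda_{2n}$.*

**Proof.** We may assume that there are at least three solutions. Replacing $s$ by a conjugate or by its negative does not change their number. By Lemma 2(a), we may thus assume that $s=1$ or $s\ge\sqrt2$. After exchanging $m$ and $n$ if necessary, we may also assume that $3\mid m$ only if $3\mid\mathbf d$.

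By Lemma 3, every solution has $x\in\Lambda_{2\mathbf d}\cup\{0,\pm1\}$. If $x=\pm1$, then $3\mid m$, so $3\mid\mathbf d$ and $x\in\Lambda_{2\mathbf d}$. Hence
$$x\in\{2\cos(j\pi/\mathbf d):0\le j\le\mathbf d\}\cup\{0\}.$$

Let $s\ge\sqrt2$. For $\mathbf d\ge5$, inequality (6) excludes $j=\mathbf d-2,\mathbf d-1,\mathbf d$, which leaves at most $\mathbf d-1$ values of $x$. For $\mathbf d=4$ it leaves only $2$, $\sqrt2$ and $0$.

Let $s=1$. By Lemma 2(b), $x\in\{2,0,\pm1,\gamma,1-\gamma\}$. The values $\pm1$ require $3\mid\mathbf d$, and the values $\gamma$ and $1-\gamma$ require $5\mid\mathbf d$. So there are at most $2$, $4$, $4$ solutions for $\mathbf d=4,5,6$ respectively, and at most $6$ for $\mathbf d\ge7$. ∎

**Corollary 1.** *For $m,n\ge1$, the largest multiplicity $\psi(m,n)$ of a Laplacian eigenvalue of $\mathcal P_m\Box\mathcal P_n$ is as follows.*

- *For $\mathbf d\ge4$, it is $\mathbf d-1$.*
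- *For $\mathbf d=3$, it is $3$ if $mn$ is even, and $2$ otherwise.*
- *For $\mathbf d=2$, it is $2$.*
- *For $\mathbf d=1$, it is $2$ if one of $m,n$ is divisible by $3$ and the other by $2$ or $5$, and $1$ otherwise.*

**Proof.** The solutions for $s=0$ are the pairs $(x,-x)$ with $x\in\Lambda_{2\mathbf d}\setminus\{\pm2\}$. There are $\mathbf d-1$ of them. Together with Lemma 4, this settles $\mathbf d\ge4$.

Let $\mathbf d\le3$, so that solutions with the same sum have integer differences. Call a positive integer a *gap* of a set if it is the difference of two elements. By (1), the integers in $X_n$ are $2$, together with $0$ if $2\mid n$ and $\pm1$ if $3\mid n$. The pairs in Lemma 2(c) lie in $X_n$ exactly when $5\mid n$. Thus the gaps of $X_n$ are precisely
$$
1\ \text{ if }3\mid n\text{ or }5\mid n,\qquad 2\ \text{ if }2\mid n\text{ or }3\mid n,\qquad 3\ \text{ if }3\mid n.\tag{7}
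$$
A multiple eigenvalue exists exactly when $X_m$ and $X_n$ have a common gap. By (7), this always happens for $\mathbf d=2,3$. For $\mathbf d=1$ it happens exactly under the stated condition.

By Lemma 2(c), a multiplicity of at least three requires all the $x$ and $y$ involved to be integers. Both $X_m$ and $X_n$ then contain three integers, so $\mathbf d=3$. In that case one of $m,n$ is odd, say $n$, and the integers in $X_n$ are $2,1,-1$. The multiplicity is therefore at most three, with equality exactly when $s-2$, $s-1$ and $s+1$ are integers in $X_m$. As these must lie in $[-1,2]$, this means that $s=1$ and $2\mid m$. ∎

We can now prove the main theorem of Li et al. (2023), their Theorem 2.

**Theorem 1.** *For all $m,n\ge1$, the minimal number of control nodes for which (3) is controllable on $\mathcal P_m\Box\mathcal P_n$ is the number $\psi(m,n)$ of Corollary 1. It is attained by the nodes $(1,1),\dots,(1,\psi(m,n))$.*

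**Proof.** Apply Lemma 1 with $k=m$ and $\mathcal H=\mathcal P_n$, and use Corollary 1. ∎

For $m=n$, the minimal number is $n$ if $n\le2$ and $n-1$ if $n\ge3$. This is their Theorem 1.

### 4.2 Controllability of system (3) on cylinder grid graphs

Let $\mathbf g=\gcd(m,2n)$. Give a cosine number $x$ *weight* $1$ if $x=\pm2$, and weight $2$ otherwise, so that $\Lambda_q$ has total weight $q$. On $\mathcal D_m\Box\mathcal P_n$, the multiplicity of $4-s$ is the sum of the weights of $x$ over the solutions of $x+y=s$ in $\Lambda_m\times X_n$. Conjugation preserves this sum.

**Corollary 2.** *For $m\ge3$ and $n\ge2$, the largest multiplicity $\psi_{\mathcal C}(m,n)$ of a Laplacian eigenvalue of $\mathcal D_m\Box\mathcal P_n$ is as follows.*

- *For $\mathbf g\ge6$, it is $\mathbf g-1$.*
- *For $\mathbf g=5$, it is $6$ if $(15\mid m,\ 10\mid n)$, and $4$ otherwise.*
- *For $\mathbf g\le4$, it is $4$ if $(10\mid m,\ 3\mid n)$, $(12\mid m,\ 5\mid n)$ or $(6\mid m,\ 2\mid n)$. Failing these, it is $3$ if $\mathbf g\in\{3,4\}$, $(6\mid m,\ 5\mid n)$ or $(4\mid m,\ 3\mid n)$. In the remaining cases it is $2$.*

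**Proof.** For $s=0$, the value $x$ runs through $\Lambda_{\mathbf g}\setminus\{2\}$, so the multiplicity is $\mathbf g-1$. We determine when this can be exceeded.

*Case 1: $\mathbf g\ge8$ is even.* Lemma 4, applied to $m/2$ and $n$, gives at most $\mathbf g/2-1$ solutions for $s\ne0$. Their total weight is at most $\mathbf g-2$.

*Case 2: $\mathbf g\ge5$ is odd.* Then $m$ is odd, so $x$ has odd order. To exceed $\mathbf g-1$ we need $s\ne0$ and at least three solutions. By conjugation, we may assume that $|s|\ge\sqrt2$ or $s=\pm1$.

Let $|s|\ge\sqrt2$. Lemma 3 with $q=2n$ places every $x$ in $\Lambda_{\mathbf g}\cup\{-1\}$, a set of weight at most $\mathbf g+2$. By (6), either both $-1$ and $-2\cos(\pi/\mathbf g)$ are excluded, or both $2$ and $2\cos(2\pi/\mathbf g)$ are. The remaining weight is at most $\mathbf g-1$.

For $s=1$, Lemma 2(b) and (1) leave only $x=2$ and $x=-1$, so there are fewer than three solutions. For $s=-1$, the same lemma applied to $-x$ and $-y$ leaves only
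$$(x,y)=(-1,0),\quad(-\gamma,\gamma-1),\quad(\gamma-1,-\gamma).$$
All three occur exactly when $(15\mid m,\ 10\mid n)$. Their weight is $6$, which exceeds $\mathbf g-1$ only for $\mathbf g=5$.

*Case 3: $\mathbf g\in\{1,2,3,4,6\}$.* Solutions with the same sum now have integer differences. Suppose that there are at least three of them. By Lemma 2(c), all $x$ and $y$ are integers, so $3\mid n$. The values $x=2$ and $x=-2$ cannot both occur, because $4$ is not a gap of $X_n$. Hence some $x$ is $\pm1$, and $3\mid m$. Also some $x$ differs from $2$ and $-1$, so $2\mid m$. Thus $\mathbf g=6$.

A total weight of at least $6$ would further require all of $x=-1,0,1$ to occur, so $4\mid m$. The corresponding $y$ would be three consecutive integers in $[-1,2]$. One of them would be $0$, so $2\mid n$. This gives $4\mid\mathbf g$, a contradiction. Hence $\psi_{\mathcal C}(m,n)=5$ for $\mathbf g=6$.

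For $\mathbf g\le4$, we have shown that each $s$ has at most two solutions. A weight of at least $2$ always occurs, since $m\ge3$. A larger weight needs two solutions, which correspond to a common gap of $\Lambda_m$ and $X_n$. By (1), (7) and Lemma 2(c), the possibilities are:

| Gap | Occurs in $X_n$ | Pair of weight 4 in $\Lambda_m$ | Pair of weight 3 in $\Lambda_m$ |
|---|---|---|---|
| 1 | $3\mid n$ or $5\mid n$ | $10\mid m$ or $12\mid m$ | $6\mid m$ |
| 2 | $2\mid n$ or $3\mid n$ | $6\mid m$ | $4\mid m$ |
| 3 | $3\mid n$ | never | $3\mid m$ |

The combinations $(10\mid m,\ 5\mid n)$ and $(6\mid m,\ 3\mid n)$ are impossible when $\mathbf g\le4$. For weight $4$, this leaves the three stated conditions. For weight $3$, it leaves $(6\mid m,\ 5\mid n)$, $(4\mid m,\ 3\mid n)$, $(4\mid m,\ 2\mid n)$ and $(3\mid m,\ 3\mid n)$. The last two are equivalent to $\mathbf g=4$ and $\mathbf g=3$ respectively. ∎

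This yields Theorem 3 of Li et al. (2023).

**Theorem 2.** *For all $m\ge3$ and $n\ge2$, the minimal number of control nodes for which (3) is controllable on $\mathcal D_m\Box\mathcal P_n$ is the number $\psi_{\mathcal C}(m,n)$ of Corollary 2. It is attained by the consecutive boundary nodes $(1,1),\dots,(\psi_{\mathcal C}(m,n),1)$.*

**Proof.** Exchange the two factors, apply Lemma 1 with $k=n$ and $\mathcal H=\mathcal D_m$, and use Corollary 2. ∎

## 5 Concluding remarks

The minimal controllability problem on grids and cylinders separates into two independent parts. The optimality of consecutive boundary nodes is a fact about polynomial interpolation. The number of nodes is an arithmetic question, and Lemmas 2 and 3 answer it without listing the multiple eigenvalues. Under condition (ii) of Proposition 1, the numbers $\psi(m,n)$ and $\psi_{\mathcal C}(m,n)$ are also the least numbers of states that must be controlled in the linearized Turing's model on these graphs.
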